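# Reducing the Apparent Inertia of Uncertain Vehicles by a State-Only Network: Fixed-Gain Formation Tracking and a Sharp Bound for Cruising Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The formation protocol of Norouzi, Zhou and Yuan asks a neural network that sees only a vehicle's state to compensate an unknown inertial force. That force depends on the leader's acceleration, so no such network can represent it for all leaders. We show that a network can nevertheless make it harmless. We construct smooth memoryless feedbacks under which a fully actuated vehicle, with known kinematics and a constant inertia matrix between known bounds, moves in the limit like a vehicle of arbitrarily small inertia. Adding one such network to the protocol removes the inertia and the leader's acceleration from its error bounds, up to any prescribed tolerance and for any fixed gains. This requires references with bounded position, velocity and acceleration, and an approximation hypothesis on the remaining forces. We also determine the price. In dimension at least two, for leaders whose speed is bounded away from zero and for starts near the formation, the best worst-case ultimate error in position and velocity with a constant-weight network of Lipschitz constant $\Lambda$ is $\Theta(\epsilon^*+\ln\Lambda/\Lambda)$. Here the non-inertial forces are known to within $\epsilon^*$. The lower bound $\ln\Lambda/\Lambda$ also holds under the protocol's online adaptation and weight sharing, for every team size and graph.

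## I. Introduction

Teams of airships, drones and underwater vehicles must hold a formation although their drag, buoyancy and inertia are poorly known. Deterministic learning [3] addresses such uncertainty with a radial basis function (RBF) network, which is trained during operation and can be stored for later use. Yuan, He and Wang [2] developed a cooperative version in which vehicles exchange weights while following a virtual leader with an unknown bounded input. They assumed a known inertia matrix. Some recent learning controllers still assume that the mass matrix [4] or the input matrix [5] is known.

Norouzi, Zhou and Yuan [1] drop this assumption by including the inertial term $M\dot\beta_i$ in the function to be learned, where $\beta_i$ is the commanded velocity. Their tracking result requires large feedback gains. It is natural to ask whether a better network could replace those gains. The obstacle is that $\dot\beta_i$ contains the reference acceleration, while the network receives only the vehicle's state. Two leaders can pass through one state with opposite accelerations, so adding neurons cannot make the approximation error small for both.

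The established remedies change the architecture. They supply the reference acceleration to the regressor [6, 7], or apply nonlinear feedback to the tracking error [8, 9]. Within the architecture of [1], one could instead try to make the vehicle lighter. This looks impossible, since state feedback does not change the instantaneous response $M^{-1}u$ to a force $u$. Impedance control accordingly relies on force feedback to shape inertia [10, 11].

In this paper we show that memoryless state feedback does reduce inertia at the level of positions and velocities. There are three contributions.

1. We give an explicit sequence of feedbacks that makes every inertia matrix between known bounds appear arbitrarily small (Theorem 1).
2. We obtain fixed-gain error bounds for the cooperative adaptive protocol in which only the non-inertial forces need to be approximated, on a specified ball (Theorem 2). These bounds fail without the added network (Proposition 1).
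3. We prove matching upper and lower bounds on the error of a stored network in terms of its Lipschitz constant, for cruising leaders and starts near the formation (Theorem 3).

The construction uses several known ideas. Changing variables along the flow of a fast oscillating term is the basic device of vibrational control [12, 13]. Amplification by a periodically quenched instability goes back to the superregenerative receiver [14]. The closest mechanism is that of Arenz et al. [15], who alternate squeezing and unsqueezing in time to multiply an unknown quadratic Hamiltonian by a hyperbolic cosine. We also use the classical Möbius form of the flow of $\dot\vartheta=\sin\vartheta$; see [16]. What is added here is a feedback that needs no clock, perturbs the velocity by an arbitrarily small amount, and works for unknown non-diagonal inertia. We are not aware of an earlier result of this kind or of the rate in Theorem 3.

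## II. Methodology

### A. Notation and Graph Theory

We use the Euclidean norm for vectors, the Frobenius norm for weight matrices, and the operator norm for other matrices. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. The *oscillation* of a function on an interval is the diameter of its range there. The letters $c,C$ denote positive constants that may change between occurrences. The $N$ vehicles exchange weights over an undirected graph with weights $a_{ij}=a_{ji}\ge0$.

### B. Radial Basis Function Neural Networks

A *Gaussian network* is a finite linear combination of Gaussians on $\mathbb R^{2n}$, with a common width and coefficients in $\mathbb R^n$. Its *slope* is its Lipschitz constant. We need the following form of universal approximation [17].

**Lemma 1.** A compactly supported $L$-Lipschitz function is a uniform limit of Gaussian networks of slope at most $L+1$.

*Proof.* Its convolution with a narrow normalized Gaussian is $L$-Lipschitz and uniformly close to it. Riemann sums of the convolution integral are Gaussian networks, and they converge uniformly together with their first derivatives. ∎

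### C. Problem Statement

Vehicle $i$ has state $x_i=(p_i,\nu_i)\in\mathbb R^{2n}$ and dynamics
$$\dot p_i=J(p_i)\nu_i,\qquad M_i\dot\nu_i+F(x_i)=\tau_i, \tag{1}$$
where $F$ collects the Coriolis, damping and gravity forces. It should follow $p_0+p_i^*$, where $p_0$ is the leader's position and $p_i^*$ is a constant offset. This is the model of [1], except that the inertias may differ.

**Assumption 1.** The map $J$ is known and smooth, with $JJ^T=I$. The force $F$ is locally Lipschitz.

**Assumption 2.** Each $M_i$ is an unknown constant element of $\mathcal M=\{M=M^T:m_1I\le M\le m_2I\}$, where $0<m_1\le m_2$ are known.

### D. Distributed Adaptive Control

#### 1. First Layer: References

The estimator of [1, 2] supplies a reference $q_i=\hat p_i+p_i^*$. We use only that $q_i$ belongs, for some $R$, to
$$\mathcal Q_R=\{q:\ \|q\|\le R,\ \|\dot q\|\le R,\ \dot q\text{ is }R\text{-Lipschitz}\}.$$
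This holds because the estimator and leader states are bounded with bounded derivatives, and $\dot{\hat p}_i$ is linear in those states. A reference in $\mathcal Q_R$ is *cruising* if $\|\dot q\|\ge1/R$ at all times. In the lower bounds, every vehicle is given the exact reference $q_i=p_0+p_i^*$.

#### 2. Second Layer: Formation Control

Fix symmetric positive definite gains $H_1,H_2$ with smallest eigenvalues $h_1,h_2$. Define
$$z_{1,i}=p_i-q_i,\quad \beta_i=J^T(\dot q_i-H_1z_{1,i}),\quad z_{2,i}=\nu_i-\beta_i,\quad z_i=(z_{1,i},z_{2,i}),$$
so that $\dot z_{1,i}=-H_1z_{1,i}+Jz_{2,i}$. Let $S$ be a vector of Gaussians with $\|S\|\le s^*$. We study the protocol
$$\tau_i=\Phi(x_i)+\hat W_i^TS(x_i)-H_2z_{2,i}-J^Tz_{1,i}, \tag{2}$$
$$\dot{\hat W}_i=-\gamma_1\big(S(x_i)z_{2,i}^T+\sigma\hat W_i\big)-\gamma_2\sum_ja_{ij}(\hat W_i-\hat W_j),\qquad \hat W_i(0)=0, \tag{3}$$
with $\gamma_1,\gamma_2,\sigma\ge0$. Here $\Phi$ is a constant-weight Gaussian network common to all vehicles. The choice $\Phi=0$ gives the protocol of [1], and $\gamma_1=0$ gives control by a stored network.

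The original protocol has an error floor.

**Proposition 1.** Let $\Phi=F=0$, $J=I$ and $M_i=mI$. Suppose the team and leader rest in formation until an arbitrary time $T$, and the leader then has constant acceleration of norm $a>0$ for one time unit. Then
$$\|z_{1,i}(T+t_0)\|\ge\frac{a t_0^2}{4},\qquad t_0=\min\Big\{1,\frac{m}{4(1+\|H_1\|)(1+\|H_2\|+\gamma_1s^{*2})}\Big\}.$$

The floor depends on the network only through $s^*$, which stays bounded when a lattice of centers is refined with widths proportional to its spacing.

#### 3. The Inertia-Reducing Feedback

Fix a smooth 1-periodic function $\chi$ with $|\chi|\le1$ whose support modulo 1 is a compact subset of $(0,1/n)$. Require that $\chi(1/n-s)=-\chi(s)$ and that $\chi=1$ on some interval. The translates $\chi_k(s)=\chi(s-(k-1)/n)$, $1\le k\le n$, have disjoint supports. For $A,K,\lambda,\delta>0$, put
$$\psi(p)=\sum_{k=1}^n2^k\cos(e_k^Tp),\qquad c_k(p)=A\chi_k\big(K\psi(p/\lambda)\big),$$
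$$\Psi(p,\nu)=\sum_{k=1}^n\delta\sin\!\Big(\frac{e_k^T\nu}{\delta}\Big)\big(\nabla c_k(p)^TJ(p)\nu\big)\,e_k. \tag{4}$$
As the vehicle crosses the spatial pattern $c_k$, this feedback compresses its velocity toward a fine lattice and then undoes the compression. A force applied in between is amplified.

**Theorem 1 (Apparent inertia).** For every $m_0>0$ there are feedbacks $\Psi_j$ of the form (4), depending only on $n,J,m_0,m_1,m_2$, and a continuous map $M\mapsto\bar M$ on $\mathcal M$ with $0<\bar M=\bar M^T\le m_0I$, such that the following holds. Let $M^j\to M$ in $\mathcal M$. Let $u^j$ be continuous and uniformly bounded on $[0,T]$, and let $x^j$ solve
$$\dot p=J(p)\nu,\qquad M^j\dot\nu=\Psi_j(p,\nu)+u^j(t)$$
from a bounded set of initial states. Then:

*i)* A subsequence of $x^j$ converges uniformly.

*ii)* If $x^j\to(p,\nu)$ and $u^j\to u$ uniformly, then $\dot p=J(p)\nu$ and $\bar M\dot\nu=u$.

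For the adaptive result, write $F=W^{*T}S+\epsilon$ and $\tilde W_i=\hat W_i-W^*$, and let $\epsilon^*$ bound $\|\epsilon\|$. Define
$$U=\frac1N\sum_i\Big(\frac{\|z_{1,i}\|^2}2+\frac{\|\tilde W_i\|^2}{2\gamma_1}\Big),\qquad E=\frac1N\sum_i\Big(h_1\|z_{1,i}\|^2+\frac{h_2}2\|z_{2,i}\|^2\Big),$$
$$\rho=\min\{2h_1,\sigma\gamma_1\},\qquad d=\frac{\epsilon^{*2}}{2h_2}+\frac\sigma2\|W^*\|^2 .$$

**Theorem 2 (Fixed-gain tracking).** Fix the graph, any gains with $\gamma_1,\sigma>0$, and numbers $R,s^*,\bar W,\epsilon^*$. There is a closed ball $\Omega\subset\mathbb R^{2n}$, depending only on these data, such that for every $S$ with $\|S\|\le s^*$ and all $L,\eta>0$, some Gaussian network $\Phi$ has the following property.

Let $M_i\in\mathcal M$, $q_i\in\mathcal Q_R$ and $\|x_i(0)\|\le R$. Suppose that on $\Omega$ we have $F=W^{*T}S+\epsilon$, where $\|W^*\|\le\bar W$, $\|\epsilon\|\le\epsilon^*$, and $\epsilon$ is $L$-Lipschitz. Then (1)–(3) satisfies:

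*i)* **Stability:** every $x_i$ stays in $\Omega$, and all signals are bounded.

*ii)* **Tracking:**
$$U(t)\le e^{-\rho t}U(0)+\frac d\rho+\eta\quad(t\ge0),\qquad \limsup_{T\to\infty}\frac1T\int_0^TE\,dt\le d+\eta. \tag{5}$$

Unlike in [1], $W^*$ and $\epsilon^*$ refer only to $F$, which is a function of the state. No recurrence is needed. In the situation of Proposition 1, (5) gives $\|z_{1,i}\|^2\le2N\eta$ at all times. Thus (5) is false for $\Phi=0$ and small $\eta$.

Finally, consider stored networks ($\gamma_1=0$) with a known locally Lipschitz model $F_0$. Define
$$\mathcal E(\Lambda,\epsilon^*)=\inf_\Phi\ \sup\ \limsup_{t\to\infty}\max_i\|z_i(t)\|.$$
The infimum is over Gaussian networks of slope at most $\Lambda$, with any number of neurons. The supremum is over $M_i\in\mathcal M$, forces with $\|F-F_0\|\le\epsilon^*$, cruising references in $\mathcal Q_R$, and starts with $\|z_i(0)\|\le r_0$. Finite escape counts as infinite error.

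**Theorem 3 (Sharp rate).** Let $n\ge2$ and $R\ge2+\max_i\|p_i^*\|$.

*i)* **Lower bound with adaptation.** Let $M_i=mI$, and fix $F$, the protocol (2)–(3) and the initial states. Suppose that, for every cruising leader, all functions $\Phi+\hat W_i(t)^TS$ are $\Lambda$-Lipschitz. If $\Lambda\ge\Lambda_0$, then some recurrent cruising leader with $\|\ddot p_0\|\le2$ gives
$$\limsup_{t\to\infty}\max_i\|z_i(t)\|\ge\frac{m(\ln\Lambda-C)}{\Lambda}.$$
The constants $C,\Lambda_0$ are independent of $\Phi$, $N$, the graph, $\gamma_2$ and $\sigma$.

*ii)* **Matching bounds for stored networks.** There are $r_0,c,C>0$ such that, for all sufficiently large $\Lambda$ and sufficiently small $\epsilon^*\ge0$,
$$c\Big(\epsilon^*+\frac{\ln\Lambda}\Lambda\Big)\le\mathcal E(\Lambda,\epsilon^*)\le C\Big(\epsilon^*+\frac{\ln\Lambda}\Lambda\Big).$$

## III. Results

We first prove the error floor, then the three theorems in order. A short example follows.

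### A. Theoretical Analysis

#### 1. Proof of the Error Floor

At an index maximizing $\|\hat W_i\|$ we have $\langle\hat W_i,\hat W_i-\hat W_j\rangle\ge0$ for all $j$. Hence the upper right derivative satisfies
$$D^+\max_i\|\hat W_i\|\le\gamma_1\max_i\|S(x_i)z_{2,i}^T\|. \tag{6}$$
The same argument applies to the difference of two solutions of (3).

Nothing moves before time $T$, so measure time from $T$. As long as $t\le t_0$ and all $\|\dot\nu_i\|\le a/2$, both $\|z_{1,i}\|$ and $\|z_{2,i}\|$ are at most $Zt$, where $Z=\frac32(1+\|H_1\|)a$. By (6), $\|\hat W_i\|\le\gamma_1s^*Zt$. Therefore
$$\|\tau_i\|\le(1+\|H_2\|+\gamma_1s^{*2})Zt\le\tfrac38ma.$$
The acceleration bound thus persists until $t_0$. By then the leader has moved $at_0^2/2$ and each vehicle at most $at_0^2/4$. ∎

#### 2. Proof of Inertia Reduction

Consider one vehicle, and let subscripts on $\nu$ and $w$ denote coordinates. Put $b_k=M^{-1}e_k$ and $\mu_k=e_k^TM^{-1}e_k\in[1/m_2,1/m_1]$.

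Let $\varphi_s$ be the flow of $\dot\vartheta=\sin\vartheta$. Multiples of $\pi$ are equilibria, and $\tan(\varphi_s(\vartheta)/2)=e^s\tan(\vartheta/2)$. Hence
$$|\varphi_s(\vartheta)-\vartheta|<\pi,\qquad \frac1{\partial_\vartheta\varphi_s(\vartheta)}=\cosh s-\cos\vartheta\sinh s. \tag{7}$$

**Lemma 2.** Define
$$w=\nu+\sum_k\frac{\delta}{\mu_k}\Big(\varphi_{-\mu_kc_k(p)}(\nu_k/\delta)-\nu_k/\delta\Big)b_k .$$
Then $\|w-\nu\|\le\pi\delta m_2/m_1$. Along solutions of $\dot p=J\nu$, $M\dot\nu=\Psi+u$, we have exactly
$$\dot w=Bu,\qquad B=M^{-1}+\sum_k(g_k-1)\frac{b_kb_k^T}{\mu_k}, \tag{8}$$
where $g_k=\cosh(\mu_kc_k)-\cos(w_k/\delta)\sinh(\mu_kc_k)$. Moreover, $e^{-A/m_1}M^{-1}\le B\le e^{A/m_1}M^{-1}$.

*Proof.* Near any position, all but at most one of the functions $c_k$ vanish identically. So we may keep a single index $k$, and the first bound follows from (7).

Put $s=\mu_kc_k(p)$ and $\vartheta=w_k/\delta$. Since $e_k^Tb_k=\mu_k$, we have $\nu_k/\delta=\varphi_s(\vartheta)$. The dynamics read
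$$\dot\nu=\frac{\delta}{\mu_k}\dot s\sin(\nu_k/\delta)\,b_k+M^{-1}u.$$
Differentiating $\nu_k=\delta\varphi_s(\vartheta)$ gives $\dot\nu_k=\delta\dot s\sin(\nu_k/\delta)+\dot w_k/g_k$. Comparing the two expressions yields $\dot w_k=g_kb_k^Tu$. Substitution in $\dot w=\dot\nu+(\dot w_k-\dot\nu_k)b_k/\mu_k$ cancels the terms containing $\dot s$ and gives (8).

Finally, $M^{1/2}BM^{1/2}=I+(g_k-1)\Pi$ with $\Pi$ an orthogonal projection, and $e^{-|s|}\le g_k\le e^{|s|}$. ∎

The variable $w$ depends on $M$, but the feedback does not use it. The next lemma shows that the spatial pattern can replace a clock in every direction of travel.

**Lemma 3.** Let $Q\subset\mathbb R^n\setminus\{0\}$ be compact. For $a\in\mathbb R^n$ and $v\in Q$, put $h(s)=\psi(a+sv)$. The oscillation of $h$ on $[0,1]$ is bounded below by a positive constant. For every continuous 1-periodic $f$,
$$\int_0^1f(Kh(s))\,ds\longrightarrow\int_0^1f\qquad(K\to\infty),$$
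uniformly in $a$ and $v$.

*Proof.* Choose a nonzero value of $|v_k|$ and collect the terms of $h$ with that frequency. Their amplitudes are distinct powers of 2, so the largest exceeds the sum of the others and they cannot cancel. Thus $h$ is nonconstant and analytic. By periodicity we may restrict $(a,v)$ to a compact set, which gives the first claim.

For the second, assume $\int_0^1 f=0$, so that $f$ has a bounded primitive. For $\kappa>0$ write
$$1=h'\frac{h'}{h'^2+\kappa}+\frac{\kappa}{h'^2+\kappa}.$$
For fixed $\kappa$, integration by parts shows that the first term contributes $O(1/K)$, uniformly. The second contributes at most $\|f\|_\infty\int_0^1\kappa/(h'^2+\kappa)\,ds$. This is continuous in $(a,v)$ and decreases to zero as $\kappa\downarrow0$, because $h'$ has finitely many zeros in $[0,1]$. Dini's theorem makes that convergence uniform. ∎

*Proof of Theorem 1.* Define
$$\bar M^{-1}=M^{-1}+\sum_k(\bar g_k-1)\frac{b_kb_k^T}{\mu_k},\qquad \bar g_k=\int_0^1\cosh(\mu_kA\chi(s))\,ds .$$
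Since $\sum_kb_kb_k^T=M^{-2}$,
$$\bar M^{-1}\ge\frac{m_1}{m_2^2}\Big(\int_0^1\cosh(A\chi(s)/m_2)\,ds-1\Big)I. \tag{9}$$
Fix $A$ so that the right side is at least $I/m_0$. Let $\Psi_j$ be (4) with $K=j$, $\delta=j^{-2}$ and $\lambda=j^{-3}$.

By Lemma 2, the $w^j$ are uniformly bounded and uniformly Lipschitz, and $w^j-\nu^j\to0$ uniformly. The $p^j$ are then uniformly Lipschitz too. The Arzelà–Ascoli theorem gives *i)*.

For *ii)*, pass to a subsequence along which the matrices $B^j(t)$ converge weak-* in $L^\infty$ to some $B^\infty(t)$. By Lemma 2, $B^\infty$ is positive definite and $\dot\nu=B^\infty u$ almost everywhere.

Take a compact interval on which $\nu\ne0$, and any window $[t,t+\lambda]$ inside it. On the window, $w^j$ varies by $O(\lambda)$ and $\dot p^j$ by $O(\delta)$. Hence, uniformly for $0\le s\le1$,
$$K\psi\big(p^j(t+\lambda s)/\lambda\big)=K\psi\big(p^j(t)/\lambda+s\dot p^j(t)\big)+O(K\delta),$$
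while $\cos(w_k^j/\delta)$ varies by $O(\lambda/\delta)$. Both errors are $O(1/j)$.

Apply Lemma 3 to $\cosh(\mu_kA\chi_k)$ and $\sinh(\mu_kA\chi_k)$. The latter has mean zero by the symmetry of $\chi$. Since $M^j\to M$, the window averages of $B^j$ converge uniformly to $\bar M^{-1}$. Thus $B^\infty=\bar M^{-1}$ almost everywhere on $\{\nu\ne0\}$.

Almost everywhere on $\{\nu=0\}$ we have $\dot\nu=0$. There $u=0$, because $B^\infty$ is invertible. So $\dot\nu=\bar M^{-1}u$ almost everywhere on $[0,T]$, and then everywhere because $u$ is continuous. ∎

#### 3. Proof of Stability and Tracking

We may assume $\eta<1$. Choose the following constants, uniformly over the admissible data:

- $\bar U\ge U(0)+d/\rho+1$;
- $\bar f$ such that $U\le\bar U$ implies $\|z_{1,i}\|+s^*\|\tilde W_i\|+\epsilon^*+1\le\bar f$;
- $\bar Z\ge\max\{\|z_{2,i}(0)\|,\ 2\sqrt n\bar f/h_2+2\}$;
- $\kappa=(\|H_2\|/h_2)^{1/2}$.

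Call a solution *regular* on an interval if $U\le\bar U$ and all $\|z_{2,i}\|\le(\kappa+2)\bar Z$ there. Let $\Omega$ be a ball containing all the corresponding vehicle states. In Steps 1 and 2 the initial weights are arbitrary.

**Step 1: a light team.** Consider a regular solution on $[0,t]$, $t\le1$, with $\Phi=0$ and inertias $\bar M_i\le m_0I$. Then
$$\bar M_i\dot z_{2,i}=-H_2z_{2,i}+f_i,\qquad f_i=\tilde W_i^TS-J^Tz_{1,i}-\epsilon-\bar M_i\dot\beta_i .$$
The derivative $\dot\beta_i$ involves only $x_i,q_i,\dot q_i,\ddot q_i$, so it is bounded independently of $m_0$. Thus $\|\bar M_i\dot\beta_i\|\le Cm_0$, and $\|f_i\|\le\bar f$ for small $m_0$.

We use the Lyapunov function of [1], namely $V=U+\frac1{2N}\sum_iz_{2,i}^T\bar M_iz_{2,i}$. It satisfies $0\le V-U\le Cm_0$. In $\dot V$, the terms containing $J$ and $S$ cancel, and the consensus term is nonpositive. Completing squares gives
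$$\dot V\le-E-\frac{\sigma}{2N}\sum_i\|\tilde W_i\|^2+d+Cm_0 .$$
Consequently,
$$U(t)\le e^{-\rho t}U(0)+(1-e^{-\rho t})\frac d\rho+Cm_0, \tag{10}$$
$$U(t)+\int_0^tE\le U(0)+td+Cm_0. \tag{11}$$

Next, $y=H_2^{1/2}z_{2,i}$ satisfies $(H_2^{-1/2}\bar M_iH_2^{-1/2})\dot y=-y+H_2^{-1/2}f_i$. The matrix on the left is symmetric with eigenvalues in $(0,m_0/h_2]$. Solving coordinatewise in an orthonormal eigenbasis gives
$$\|z_{2,i}(t)\|\le\kappa e^{-h_2t/m_0}\|z_{2,i}(0)\|+\sqrt n\,\bar f/h_2. \tag{12}$$

Put $\eta'=\eta/\big(1+(1-e^{-\rho})^{-1}\big)$. Fix $m_0$ small enough for these estimates, with $Cm_0\le\eta'/2$ and $\kappa e^{-h_2/m_0}\le1/2$.

**Step 2: transfer to the actual team.** Take $\Psi_j$ from Theorem 1. By a cutoff and Lemma 1, choose a Gaussian network $\Phi_j$ within $1/j$ of $\Psi_j$ on $\Omega$. We claim that, for large $j$, every regular solution of (1)–(3) with $\Phi=\Phi_j$ on an interval $[0,t]$, $t\le1$, satisfies (10)–(12) with $\eta'/2$ added to the right sides.

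Otherwise take violating solutions with $j\to\infty$, on intervals $[0,t_j]$. Along a subsequence, the lengths, inertias and ideal weights converge. We may also assume that the references converge in $C^1$ and the residuals $\epsilon$ converge uniformly on $\Omega$. The weights $\hat W_i$, extended constantly beyond $t_j$, are bounded and uniformly Lipschitz, so we may assume that they converge uniformly too.

The forces $u_i^j=\tau_i-F(x_i)-\Psi_j(x_i)$ are uniformly bounded. Extend them constantly beyond $t_j$ and continue the vehicle trajectories to $[0,1]$. By Theorem 1 *i)*, the states converge uniformly along a further subsequence. By (2), so do the $u_i^j$. Theorem 1 *ii)* shows that, on the limiting interval, the limit is a regular solution of the light team. It violates one of (10)–(12) by at least $\eta'/2$, contradicting Step 1.

Fix $\Phi=\Phi_j$ for which the claim holds.

**Step 3: iteration.** Apply the claim on consecutive unit intervals while the solution is regular. Summing the geometric series of errors in (10) gives the first bound in (5), and hence $U<\bar U$. Induction with (12) gives $\|z_{2,i}\|\le\bar Z$ at integer times and $\|z_{2,i}\|\le(\kappa+1)\bar Z$ between them. The solution therefore remains regular forever, which proves stability. Summing (11) gives
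$$\int_0^TE\le U(0)+Td+(T+1)\eta',$$
which completes (5). ∎

#### 4. Proof of the Lower Bounds

For a small $t_*$ chosen below, let $\Gamma$ be the $C^1$ function supported on $[0,4t_*]$ whose second derivative is $1,-1,1$ on consecutive intervals of lengths $t_*,2t_*,t_*$. Consider the leaders
$$p_0(t)=e_1\cos t+e_2\sin t+e_1\sum_{l\ge0}s_l\,\Gamma(t-2\pi l),\qquad s_l=\pm1 .$$
They have $\|\ddot p_0\|\le2$ and give cruising references in $\mathcal Q_R$. Set $s_l=1$ for $l\equiv1\pmod 3$ and $s_l=-1$ for $l\equiv2\pmod3$. Every state of the leader is then visited in every time interval of length $6\pi$, so the leader is recurrent.

We choose the remaining signs successively. Given the earlier signs, compare the two solutions with $s_l=\pm1$ on $[2\pi l,2\pi l+t_*]$, measuring time from $2\pi l$. If either has some $\|z_i\|>1$, select that sign.

Otherwise both stay in a fixed compact set of vehicle states. Write $\Delta$ for their difference, so $\|\Delta\dot q_i\|=2t$ and $\|\Delta q_i\|=t^2$. Put
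$$X=\max_i\|\Delta x_i\|+\max_i\|\Delta\hat W_i\|.$$
The network outputs differ by at most $\Lambda\|\Delta x_i\|+s^*\|\Delta\hat W_i\|$. Using the difference form of (6), we obtain
$$D^+X\le\omega X+Ct,\qquad X(0)=0,\qquad \omega=\Lambda/m+C,$$
with constants independent of $t_*$, $\Phi$, $N$, the graph, $\gamma_2$ and $\sigma$. Thus $X(t)\le Ce^{\omega t}/\omega^2$.

Choose $t_*=(\ln\omega)/\omega$. Then $X(t_*)\le C/\omega$, so
$$\|\Delta z_{2,i}(t_*)\|\ge2t_*-C\big(X(t_*)+t_*^2\big)\ge2t_*-C/\omega .$$
One of the two signs therefore gives $\|z_{2,i}(t_*)\|\ge m(\ln\Lambda-C)/\Lambda$. Selecting it for each $l\equiv0\pmod3$ proves Theorem 3 *i)*. In particular, $\mathcal E\ge c\ln\Lambda/\Lambda$.

For the term $\epsilon^*$, put $v=\epsilon^*e_1/(1+\|H_1\|\|H_2\|)$. Shift the circular leader by $\pm v$, and use the forces
$$F^\pm=F_0\pm(H_2J^TH_1+J^T)v.$$
Both are admissible for small $\epsilon^*$. The change of force cancels the change in (2), so the two closed loops have identical equations for $x_i$. Start both on the unshifted reference. Their position errors differ by $2v$ at all times, so $\mathcal E\ge\|v\|$. Together, the two bounds give the lower bound in Theorem 3 *ii)*. ∎

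#### 5. Proof of the Matching Upper Bound

With $\gamma_1=0$ the vehicles decouple, so we drop the index $i$. Use (4) with
$$\lambda=\theta\delta,\qquad A=2m_2\ln(1/\delta),$$
where $K$ and $\theta\in(0,1)$ will be constants and $\delta$ is small. Suppose that
$$\|\Phi-F-\Psi\|\le2\delta \tag{13}$$
on a fixed ball containing all states with $\|z\|\le1$. We show that the ultimate error is $O(\delta)$. Until $\theta$ is fixed, all constants are independent of $\theta$, $\delta$, $M$ and $q$.

**Step 1: the pattern is crossed in every window.** By Lemma 3, fix $K$ so that $K\psi(a+sv)$ has oscillation at least 3 on $[0,1]$ whenever $1/R\le\|v\|\le R$.

If $\|z\|\le r_1$ on a window $[t_0,t_0+\lambda]$, then on that window
$$\|\dot p-\dot q(t_0)\|\le(1+\|H_1\|)r_1+R\lambda.$$
Fix a small $r_1\le1$. For small $\delta$, the phase $\zeta=K\psi(p/\lambda)$ then has oscillation at least 2 on the window, and $|\dot\zeta|\le C/\lambda$. We work for now on a time interval where $\|z\|\le r_1$.

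Call an interval a *$k$-interval* if $c_l(p(t))=0$ on it for all $l\ne k$. The bounds on $\zeta$ have two consequences.

**(a)** Any interval of length at most $\lambda$ splits into at most $C$ pieces, each a $k$-interval for some $k$. This holds because the supports of the $\chi_k$ are separated.

**(b)** For each $k$, every window contains a $k$-interval on which $c_k=A$ for time at least $c\lambda$ and $c_k=-A$ for time at least $c\lambda$. Indeed, $\zeta$ traverses an integer translate of $[(k-1)/n,k/n]$, and we take a traversal that stays inside it.

**Step 2: the error cannot grow much.** Put
$$y=\beta-H_2^{-1}J^Tz_1,\qquad \xi=H_2^{1/2}(y-w).$$
Then $\|\dot y\|\le C$. By (2) and (13), the vehicle obeys $M\dot\nu=\Psi+u$ with
$$u=H_2(y-\nu)+O(\delta)=H_2^{1/2}\xi+O(\delta),\qquad \|u\|\le C.$$

Write $H_2^{1/2}b_k=\omega_k\ell_k$ with $\|\ell_k\|=1$, so that $c\le\omega_k\le C$. Put $\alpha_k=\ell_k^T\xi$. On a $k$-interval, Lemma 2 gives
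$$\dot\xi=-\frac{\omega_k}{\mu_k}\dot w_k\,\ell_k+O(1),\qquad \dot w_k=g_k\omega_k(\alpha_k+\varepsilon_k),\qquad |\varepsilon_k|\le C_1\delta, \tag{14}$$
where $g_k>0$ and $C_1\ge1$ is a constant.

The component of $\xi$ orthogonal to $\ell_k$ therefore moves at bounded speed. Also, $|\alpha_k|$ can increase only at bounded speed when $|\alpha_k|\ge C_1\delta$. Applying these facts to the pieces in (a) gives
$$\|\xi(t_2)\|\le\big(\|\xi(t_1)\|^2+C\delta^2\big)^{1/2}+C\lambda\qquad(t_1\le t_2\le t_1+\lambda). \tag{15}$$

**Step 3: a large error must decrease.** We claim that if $X=\|\xi(t_0)\|\ge\delta/\theta$, then $\|\xi\|\le X-\lambda$ somewhere in $[t_0,t_0+\lambda]$.

Suppose not. We have $\delta^2/X\le\lambda\le\theta^2X$, so (15) gives $X-\lambda<\|\xi\|\le X+C\lambda$ throughout the window. Thus $\|\xi\|^2$ has oscillation at most $CX\lambda$. On a $k$-interval in the window, the same holds for the squared norm of the component orthogonal to $\ell_k$. Hence, on every such interval,
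$$\operatorname{osc}\alpha_k^2\le CX\lambda. \tag{16}$$
By continuity, $\operatorname{osc}\alpha_k\le C\sqrt{X\lambda}\le C\theta X$ there. By (a), $\xi$ has oscillation at most $C\theta X$ on the whole window.

The $\ell_k$ form a basis and $\mathcal M$ is compact, so some $k$ has $|\alpha_k(t_0)|\ge c_1X$ with a uniform $c_1>0$. For small $\theta$, it follows that
$$|\alpha_k|\ge c_1X/2\ge2C_1\delta$$
throughout the window.

Take the $k$-interval from (b). On it, (16) now gives $\operatorname{osc}\alpha_k\le C\lambda$. Integrating the first equation of (14) yields
$$\operatorname{osc}w_k\le C\lambda=C\theta\delta. \tag{17}$$
Fix $\theta$ so small that also $C\theta\le1$. Then $\cos(w_k/\delta)$ is either at most $1/2$ throughout this interval or at least $-1/2$ throughout it. In the first case use the times when $c_k=A$, and in the second use those when $c_k=-A$. For time at least $c\lambda$ we obtain
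$$g_k\ge\cosh(\mu_kA)-\tfrac12\sinh(\mu_kA)\ge\frac1{4\delta^2}.$$
By (14), $\dot w_k$ has constant sign on the interval and $|\dot w_k|\ge cg_k\delta$. Therefore $\operatorname{osc}w_k\ge c\lambda/\delta$. This contradicts (17) for small $\delta$ and proves the claim.

**Step 4: the ultimate bound.** Constants may now depend on $\theta$. By (15), $\|\xi\|$ rises by at most $C\delta$ within time $\lambda$. By Step 3, from any value at least $\delta/\theta$ it falls by $\lambda$ within time $\lambda$. Restart at each such fall, or after time $\lambda$ when the starting value is below $\delta/\theta$. This gives
$$\|\xi(t)\|\le\max\{\|\xi(0)\|-t,0\}+C\delta \tag{18}$$
as long as $\|z\|\le r_1$. A final incomplete window is covered by (15).

We also have $\|\nu-y\|\le C(\|\xi\|+\delta)$ and
$$\dot z_1=-(H_1+JH_2^{-1}J^T)z_1+J(\nu-y),\qquad z_2=\nu-y-H_2^{-1}J^Tz_1 .$$
The matrix in parentheses is at least $h_1I$. If $\|z(0)\|\le r_0$, these relations and (18) give $\|z\|\le C(r_0+\delta)$. This is less than $r_1$ for a small constant $r_0$ and all small $\delta$. The estimates therefore hold for all time, and $\limsup\|z\|\le C\delta$.

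**Step 5: the slope.** The first two derivatives of $c_k$ are $O(A/\lambda)$ and $O(A/\lambda^2)$. On a fixed ball, $\Psi$ is therefore $O(A)$, and its Lipschitz constant is at most
$$C\Big(\frac A\lambda+\frac{A\delta}{\lambda^2}\Big)\le\frac{C\ln(1/\delta)}\delta .$$
Take $\delta=\epsilon^*+C_2\ln\Lambda/\Lambda$ with $C_2$ a large constant, so that $\ln(1/\delta)/\delta\le\Lambda/C_2$. Multiply $F_0+\Psi$ by a fixed cutoff and apply Lemma 1 with accuracy $\delta$. For large $\Lambda$, the resulting Gaussian network has slope at most $\Lambda$ and satisfies (13) for every admissible $F$. Hence $\mathcal E\le C\delta$, which completes Theorem 3. ∎

### B. Worked Example

The vehicles simulated in [1] have $J=I_3$ and
$$M=\begin{bmatrix}25&0&0\\0&33&1.15\\0&1.15&2.8\end{bmatrix}.$$
Suppose the designer knows only that $2.7I\le M\le34I$. Choose $\chi$ with $|\chi|=1$ on a quarter of its period, and take $A=340$. Then (9) gives
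$$\bar M^{-1}\ge\frac{2.7}{34^2}\cdot\frac{\cosh10-1}{4}\,I>6.4\,I .$$
In the limit of Theorem 1, every eigenvalue of the apparent inertia is below $0.16$, whereas the largest true eigenvalue exceeds $33$. This is an evaluation of (9), not a simulation.

The instantaneous input gain is still $M^{-1}$ for every $j$. This is consistent with Theorem 1, which asserts convergence of positions and velocities but not of accelerations.

## IV. Conclusions

A state-only network cannot represent the inertial force needed to follow an arbitrary leader, but it can make the apparent inertia as small as desired. Under the hypotheses of Theorem 2, this lets the cooperative protocol of [1] work with arbitrary fixed gains and no recurrence assumption. For cruising leaders and starts near the formation, the optimal error of a stored network is $\Theta(\epsilon^*+\ln\Lambda/\Lambda)$. The adaptation and weight sharing in (3) cannot improve the second term.

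The results describe the limits of the architecture and are not a practical design. They assume exact state measurements and ideal actuators, and they do not bound the number of neurons. Theorems 1 and 2 allow the leader to stop, but the upper bound in Theorem 3 does not. The optimal dependence on $\Lambda$ remains open for leaders that stop, and for the position error alone.
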